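# A short proof of the breakdown theorem for anchored trimming, and the condition that it needs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An anchored trimmed estimator minimizes an objective function over the subsets of the data whose convex hull contains a fixed point. Cerioli, Farcomeni and Riani state that, if this point lies in the convex hull of $n$ clean observations and $g$ observations are trimmed, the location estimator has addition breakdown point $g/(n+g)$. We give an elementary proof under one condition: the sets that score at least as well as the clean sample have bounded diameter. Some condition is unavoidable, because the statement is false for the Minimum Covariance Determinant in every dimension above one. Our condition is also necessary when the objective is translation invariant, $g\ge n$, and all minimizers are required to give bounded estimates. It holds for the trace of the covariance matrix and for two regularized determinants.

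**Key words:** Anchoring; Breakdown Point; Convex Hull; MCD; Wild Trimming

## 1 Introduction

Many robust estimators of location and scatter are the mean and covariance matrix of a selected subset of the data. Examples are the Minimum Covariance Determinant (MCD; Rousseeuw and Leroy, 1987) and the Forward Search (Atkinson et al., 2004). Translation equivariance limits the breakdown point (BP) of a location estimator to about one half, however much is trimmed (Lopuhaä and Rousseeuw, 1991). This is an obstacle in cluster analysis, where the group of interest may be a small minority.

Cerioli et al. (2019), henceforth CFR, give up equivariance. They fix an *anchor* $x_0\in\mathbb R^v$ and admit only subsets whose convex hull contains it. Let $\mathcal X=\{x_1,\ldots,x_n\}$ be the clean sample. Their main result (Theorem 1, in the numbering of the accepted manuscript) is the following statement.

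> **(A)** If $x_0\in\operatorname{conv}\mathcal X$ and $g\ge1$ points are trimmed, then the anchored location estimator has addition BP $g/(n+g)$.

Their Proposition 3 and Theorem 2 are versions for replacement contamination and for scatter. The objective function may be that of any high-breakdown estimator, and the MCD is explicitly included.

The argument of CFR, the only one known to us, rests on the assertion that a diverging subset must either have a diverging objective or lose the anchor. This is not proved, and it fails for the determinant: a long, thin subset can contain $x_0$ in its convex hull and have a tiny determinant and a remote mean. In fact **(A) is false in its stated generality**, as five points in the plane show (§4.1). We therefore cannot prove it for every objective.

Our goal is a short and complete proof under the right hypothesis, which is that the objective bounds the diameter of the selected subset. The proof for location uses one comparison, the convexity of a ball and a count of the retained points. It needs no general position or compactness argument, and the results for replacement and for explosion of scatter follow from it. For translation invariant objectives under *wild* trimming, that is $g\ge n$, the hypothesis is also necessary, with ties treated as in §2.1. In that setting the proof covers every case in which (A) is true.

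Several ingredients are borrowed. The comparison with a clean subset and the count behind the upper bound appear in CFR, and are standard (Lopuhaä and Rousseeuw, 1991). Bounded sublevel sets underlie the $d$-fullness technique for trimmed likelihoods (Vandev, 1993; Müller and Neykov, 2003). Contamination by a transformed copy of the data, or near a hyperplane, is the usual way to bound a BP from above (Davies, 1987; Davies and Gather, 2005). We add the condition under which anchoring works, its necessity, and the exact range of (A) for the MCD.

We fix the definitions in §2 and verify the condition for three objectives. The proof and its converse are in §3. In §4 we turn to the two estimators considered by CFR, and §5 concludes.

## 2 Anchored trimming

### 2.1 The estimators

Samples and their subsets may contain repeated values. For a set $H$ of $h$ points of $\mathbb R^v$, write

$$
\bar H=\frac1h\sum_{y\in H}y,\qquad S(H)=\frac1h\sum_{y\in H}(y-\bar H)(y-\bar H)',
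$$

and let $\lambda_1\ge\cdots\ge\lambda_v$ be the eigenvalues of $S(H)$. We call $H$ *anchored* if $x_0\in\operatorname{conv}H$. Throughout, $x_0$ is fixed, $\mathcal X$ is anchored, and $M=\max_i\|x_i-x_0\|$.

An *objective* $Q$ assigns a real number to each finite set of points. Given a sample of size $N$ and a number $g\ge1$ of points to trim, a *solution* is a minimizer $H$ of $Q$ among the anchored subsets of size $N-g$. The location estimate is $\bar H$. The scatter estimate is $S(H)$ times a consistency factor, which does not depend on the observed values and which we omit.

An estimator *resists* $m$ additions if it is bounded over all ways of adding $m$ points to $\mathcal X$ and over all the resulting solutions. As in the proof of CFR, an addition BP of $g/(n+g)$ means that it resists $g$ additions but not $g+1$. For scatter this definition concerns explosion, $\lambda_1\to\infty$. Implosion, $\lambda_v\to0$, is discussed separately.

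### 2.2 Objectives that control the diameter

Define

$$
D(\mathcal X)=\sup\{\operatorname{diam}H:\ |H|=|\mathcal X|,\ Q(H)\le Q(\mathcal X)\}, \tag{1}
$$

where $H$ ranges over sets of points of $\mathbb R^v$. This quantity does not depend on the anchor, on $g$ or on the contamination. We say that $Q$ *controls the diameter* if $D$ is finite for every sample.

To check this property we use the classical inequality between range and variance. For a unit vector $u$,

$$
\{u'(p-q)\}^2\le 2h\,u'S(H)u\qquad\text{for all }p,q\in\operatorname{conv}H. \tag{2}
$$

Indeed, the left side is largest when $p$ and $q$ are the two extreme points of $H$ in direction $u$. For these, apply $(a-b)^2\le2a^2+2b^2$ to $a=u'(p-\bar H)$ and $b=u'(q-\bar H)$.

**Proposition 1** *For fixed $\rho>0$ and $c\ge1$, each of the following objectives controls the diameter:*

$$
\operatorname{tr}S(H),\qquad \det\{S(H)+\rho I\},\qquad Q_c(H)=\prod_{j=1}^v\max(\lambda_j,\lambda_1/c).
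$$

*Proof.* They are at least $\lambda_1$, $\rho^{v-1}(\rho+\lambda_1)$ and $c^{1-v}\lambda_1^v$, respectively. By (2), $(\operatorname{diam}H)^2\le2h\lambda_1$. □

The trace is the trimmed $k$-means criterion with one group (Cuesta-Albertos et al., 1997), and it is the MCD objective when $v=1$. The second objective is the regularized determinant of Boudt et al. (2020), with fixed target and weight.

The third uses a bound on the eigenvalue ratio, a familiar device in robust clustering (García-Escudero et al., 2008). CFR impose such a bound in their algorithm, but not in their theorems. We have $Q_c\ge\det S$, with equality when $\lambda_1\le c\lambda_v$. Hence any anchored MCD solution with eigenvalue ratio at most $c$ is also a solution for $Q_c$.

## 3 Robustness properties of anchored estimators

**Theorem 1** *Let $x_0\in\operatorname{conv}\mathcal X$ and $D=D(\mathcal X)<\infty$. For every $g\ge1$, the anchored estimators of location and scatter have addition BP $g/(n+g)$, the latter with respect to explosion. After any $g$ additions, every solution satisfies $\|\bar H-x_0\|\le D$ and $\lambda_1\le D^2$.*

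*Proof.* Add $g$ points. The clean sample is a competing subset, so a solution $H$ exists and $Q(H)\le Q(\mathcal X)$. Thus $\operatorname{diam}H\le D$. The ball of radius $D$ about any $y\in H$ contains $H$ and, being convex, contains $x_0$. So all points of $H$ are within distance $D$ of $x_0$. This gives $\|\bar H-x_0\|\le D$ and $\lambda_1\le n^{-1}\sum_{y\in H}\|y-x_0\|^2\le D^2$.

Now add $g+1$ copies of $x_0+Re$, where $\|e\|=1$ and $R>0$. A solution exists, since $\mathcal X$ together with one copy is anchored. Only $g$ points are trimmed, so every solution $H$ retains a copy. With $h=|H|$,

$$
e'(\bar H-x_0)\ge R/h-M,\qquad \lambda_1\ge R^2/(2h), \tag{3}
$$

where the second inequality is (2). Let $R\to\infty$. □

With Proposition 1, this proves (A) for the three objectives of §2.2, in every dimension, for every $g$ and for every anchored sample.

Replacement needs no new argument, because replacing the points outside a subset $C$ is the same as adding points to $C$. We use Carathéodory's theorem: a point in the convex hull of a subset of $\mathbb R^v$ is in the convex hull of at most $v+1$ of its members. An anchored set therefore has anchored subsets of every size from $v+1$ up to its own.

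**Corollary 1** *Let $Q$ control the diameter, let $x_0\in\operatorname{conv}\mathcal X$, and let $1\le g<n-v-1$. Allow only replacements that leave $x_0$ in the convex hull of the untouched points. Then the least number of replacements that can make the location estimate unbounded is $g+1$, and the same holds for the scatter estimate.*

*Proof.* If at most $g$ points are replaced, the untouched points contain an anchored set $C$ of size $n-g$. The new sample is $C$ with $g$ points added. Theorem 1 applies to $C$, for which there are finitely many possibilities. Conversely, keep an anchored subset of size $n-g-1$ and apply the second half of Theorem 1 to it. □

With trimming level $\alpha=g/n$, this is the restricted BP $(\lfloor n\alpha\rfloor+1)/n$ of CFR. The same choice of $C$ bounds both estimates under fewer than $g$ additions, provided that at least $v+1$ points are retained.

We next show that the hypothesis of Theorem 1 cannot be weakened for translation invariant objectives under wild trimming.

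**Theorem 2** *Let $Q(H+b)=Q(H)$ for all $H$ and all $b\in\mathbb R^v$. Let $x_0\in\operatorname{conv}\mathcal X$ and $g\ge n$. The anchored location estimator has addition BP $g/(n+g)$ if and only if $D(\mathcal X)<\infty$.*

*Proof.* Sufficiency is Theorem 1. If $D(\mathcal X)=\infty$, take a set $K$ of $n$ points with $Q(K)\le Q(\mathcal X)$ and with diameter $d$ as large as we please. Repeat some of its points to obtain a set $Z\supseteq K$ of size $g$.

Put a ball of radius $r=d/2^{g+1}$ about the mean of each non-empty subset of $Z$. There are fewer than $2^g$ balls, so they cannot cover a segment of length $d$ joining two points of $K$. Translate $Z$, and $K$ with it, so that an uncovered point of this segment falls on $x_0$. Then add $Z$ to $\mathcal X$.

Now $K$ is anchored and scores at least as well as $\mathcal X$. Hence some solution $H$ contains a non-empty set $J$ of added points, its other points being clean. It follows that

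$$
n\|\bar H-x_0\|\ \ge\ |J|\,\|\bar J-x_0\|-nM\ \ge\ r-nM,
$$

which is unbounded as $d\to\infty$. □

Suppose that $v\ge2$ and that the clean points are not all equal. Affine maps of determinant one can then stretch $\mathcal X$ to an arbitrarily large diameter. For $g\ge n$, statement (A) therefore fails for every objective that is invariant under these maps. This includes the covariance determinant and the volume of the smallest covering ellipsoid.

Theorem 1 also cannot be extended to implosion. For $g\ge n$, include the anchored set $x_0+\varepsilon(\mathcal X-x_0)$ among the added points and let $\varepsilon\to0$. For each objective in Proposition 1, the minimum tends to the value of the objective at $S=0$. The lower bounds in the proof of that proposition then force $\lambda_1\to0$. Reporting $S(H)+\rho I$, as in Boudt et al. (2020), prevents this collapse.

## 4 The MCD and the Forward Search under anchoring

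### 4.1 The Minimum Covariance Determinant

Let $Q=\det S$. Take $v=2$, $g=2$, $x_0=(0,0)$ and

$$
\mathcal X=\{(1,0),\ (0,1),\ (-1,-1)\}.
$$

Add the two points $(-R,\pm R^{-2})$, with $R\ge2$. No three of the five points are collinear. For three points in the plane, $\det S$ is $4/27$ times the squared area of their triangle.

The clean triangle has area $3/2$. The triangle formed by $(1,0)$ and the added points has $x_0$ in its interior and has area $(R+1)/R^2\le3/4$. So every solution contains an added point, and the first coordinate of its mean is at most $(1-R)/3$. This contradicts (A), however ties are resolved.

The next result gives the exact range of (A) for the MCD. Part (a) adapts the classical eigenvalue argument (Lopuhaä and Rousseeuw, 1991), with the anchor acting as one more clean point.

**Theorem 3** *Let $v\ge2$, $Q=\det S$, $x_0\in\operatorname{conv}\mathcal X$ and $\det S(\mathcal X)>0$. Let $\kappa$ be the largest number of points of $\mathcal X$ on a hyperplane through $x_0$.*

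*(a) If $g<n-\kappa$, then (A) holds. After $g$ additions, the eigenvalues of the scatter estimate are bounded away from zero and infinity.*

*(b) If $g\ge n-\kappa$, then $g$ additions can make $\|\bar H\|$ and $\lambda_1$ arbitrarily large for all solutions $H$ at once.*

*Proof.* (a) Let $\delta$ be the minimum of $\max_{x\in C}|u'(x-x_0)|$ over unit vectors $u$ and subsets $C\subseteq\mathcal X$ of size $\kappa+1$. By compactness and the definition of $\kappa$, we have $\delta>0$. After $g$ additions, a solution $H$ has at least $n-g\ge\kappa+1$ clean points. Thus (2), with $q=x_0$, gives $\lambda_v\ge\eta=\delta^2/(2n)$. Hence

$$
\lambda_1\eta^{v-1}\le\det S(H)\le\det S(\mathcal X).
$$

This bounds $\lambda_1$, and (2) gives $\|\bar H-x_0\|^2\le2n\lambda_1$. The argument for $g+1$ additions in Theorem 1 is valid for every objective.

(b) Take a hyperplane through $x_0$ containing $\kappa$ clean points, and note that $\kappa<n$. One of them, say $x_1$, differs from $x_0$. Otherwise a hyperplane through $x_0$ and a clean point different from $x_0$ would contain more than $\kappa$.

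Add $g$ copies of $y=x_0-R(x_1-x_0)$, with $R>0$. The $\kappa$ clean points and $n-\kappa$ of the copies form a set $K$ with $\det S(K)=0$. It is anchored, because $x_0$ lies between $x_1$ and $y$. So $\mathcal X$ is not a solution, and every solution contains a copy of $y$. The conclusion follows as in (3). □

Repeated points are not essential in (b). Keep one copy of $y$ in $K$ fixed and move the other copies slightly, so that the added points are in general position. Then $K$ is still anchored, $\det S(K)<\det S(\mathcal X)$ by continuity, and the conclusion is unchanged. Since additions to an anchored subset are restricted replacements in a larger sample, Proposition 3 and Theorem 2 of CFR also fail for the MCD.

If $x_0,x_1,\ldots,x_n$ are in general position, then $\kappa=v-1$ and (A) holds exactly when $g\le n-v$. The largest value of $g/(n+g)$ for which it holds is then $(n-v)/(2n-v)$, which is less than one half.

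### 4.2 The Forward Search

The Forward Search changes its criterion at each step, so it has no single objective $Q$. Comparison with a clean subset still applies to the following anchored version.

Let $H_{v+1}$ minimize an objective that controls the diameter, among anchored subsets of size $v+1$. For $h=v+2,\ldots,N-g$, let $H_h$ minimize

$$
\sum_{y\in H}(y-\bar H_{h-1})'\,\Sigma_{h-1}^{-1}\,(y-\bar H_{h-1})
$$

among anchored subsets of size $h$. Here $\Sigma_{h-1}$ is any positive definite matrix, possibly data dependent, whose eigenvalue ratio is at most a fixed $c$. The location estimate is $\bar H_{N-g}$.

**Proposition 2** *If $n\ge v+1$ and $x_0\in\operatorname{conv}\mathcal X$, this estimator has addition BP $g/(n+g)$ for every $g\ge1$.*

*Proof.* Add $g$ points and put $r_h=\|\bar H_h-x_0\|$. For $v+1\le h\le n$, fix an anchored set $C_h\subseteq\mathcal X$ of size $h$. Theorem 1, applied to $C_{v+1}$, gives $r_{v+1}\le D(C_{v+1})$. At each later step $C_h$ competes with $H_h$, so

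$$
h\|\bar H_h-\bar H_{h-1}\|^2\le\sum_{y\in H_h}\|y-\bar H_{h-1}\|^2\le c\sum_{x\in C_h}\|x-\bar H_{h-1}\|^2\le ch(M+r_{h-1})^2.
$$

Thus $r_h\le r_{h-1}+\sqrt c\,(M+r_{h-1})$, and $r_n$ is bounded independently of the added points. For $g+1$ additions, (3) holds however the final subset is selected. □

## 5 Concluding remarks

An anchor keeps a subset of bounded diameter from moving away, but the bound on the diameter must come from the objective. Once that bound is available, the breakdown theorem follows in a few lines. The determinant does not supply it under wild trimming when $v\ge2$. Bounding the eigenvalue ratio, as in $Q_c$, restores the theorem and preserves the well-conditioned MCD solutions.

Our results concern a fixed anchor. They do not cover the clustering algorithm of CFR, which uses random starts and a data-dependent anchor, and they do not bear on its empirical performance. Boundedness is also a weak guarantee for an estimator that is not equivariant (He, 2005). The size of the bias under anchoring deserves separate study.
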